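# Does Confidence-Based Retraining Remove a Weak Teacher's Spurious Correlations?

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak teacher trained on group-imbalanced data passes its spurious correlations to a student that learns from its pseudolabels. Liu, Dong and Lei found empirically that retraining the student on its most confident samples repairs much of the damage. We prove that such retraining can remove a teacher's shortcut entirely, without true labels or group labels, and we determine the cost. The teacher may be wrong on almost the whole minority group even with infinite training data.

With hard pseudolabels, retraining recovers the Bayes classifier from any teacher with bounded log-odds bias, on any unlabeled distribution of full support. With Gaussian features, noisy pseudolabels and context-dependent teacher errors, it comes within $\epsilon$ of the best possible alignment with the truth using $d\,e^{O(1/\epsilon^2)}$ samples. No algorithm improves the exponent $1/\epsilon^2$. For the teacher studied by Liu, Dong and Lei, retraining a disentangled student gives an error that depends on neither group fraction and beats the teacher on both groups.

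## 1 Introduction

Weak-to-strong (W2S) generalization occurs when a student fine-tuned on a weaker teacher's pseudolabels outperforms that teacher (Burns et al., 2024). Random teacher errors can be averaged away. Systematic errors are harder, because the student can learn them. Spurious correlations are the standard example: a teacher that has mostly seen cows on grass will teach its student to recognize grass.

Liu, Dong and Lei (2026), henceforth LDL, studied this problem with minority fractions $\eta_\ell$ in the teacher's data and $\eta_u$ in the student's unlabeled pool. They showed that W2S can fail when the two differ. They also proposed Enhanced-W2S, which retrains the student on its high-confidence samples with the generalized cross-entropy (GCE) loss.

Their work leaves two gaps. The method has no guarantee, since their analysis concerns unfiltered regression. Moreover, the teacher in that analysis is unbiased: its spurious correlations vanish as its training set grows. We therefore ask *whether a student's own confidence can undo a teacher's systematic bias, and how much unlabeled data this takes.*

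There is reason for doubt, since the student's confidence is itself inherited from the teacher. However, group imbalance shifts the log-odds by a bounded amount, while evidence from the core feature is unbounded. When the teacher contradicts a very confident student, the disagreement therefore tends to point toward the core feature.

**Our contributions.**

- **Exact recovery from a biased teacher.** With hard pseudolabels and bounded log-odds bias, retraining is consistent on every pool of full support (Theorem 1). It needs only an initial student that is positively correlated with the truth.
- **An optimal guarantee for noisy, context-dependent teachers.** Theorem 2 allows a bounded nonlinear shortcut together with hidden contexts, and its limit does not involve the group proportions. Theorem 3 gives matching lower bounds. Without selection, standard losses fail already in a basic example (Proposition 1).
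- **Removal of the mismatch effect in LDL's model.** With hard pseudolabels and any GCE parameter, a disentangled student approaches the direction along which the teacher does not depend on context (Theorem 4). W2S then happens for every $(\eta_\ell,\eta_u)$ (Corollary 1).

### 1.1 Related Works

**W2S generalization.** Known mechanisms include misfit (Charikar et al., 2024), expansion (Lang et al., 2024), low intrinsic dimension (Dong et al., 2025) and regularization (Wu et al., 2026). Recent corrections of teacher error use side information: refitting the teacher on residuals (Yamamoto and Wainwright, 2026), externally specified constraints (He and Huang, 2026), or clean labels (Li and Cai, 2026). Our student sees only its own features and one bit per sample from a frozen teacher.

**Self-training and group robustness.** The closest guarantee is that of Chen et al. (2020), who show that self-training by normalized gradient steps discards spurious features. Their sample complexity is polynomial. They require separated classes, an accurate initial classifier, and spurious features that are independent of the label in the pool. Frei et al. (2022) also rely on cluster structure. We assume none of these. Liu et al. (2021) upweight mistakes on true labels, and Jones et al. (2021) show that confidence selection at test time can widen group disparities.

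**Learning from tails.** Removing selection bias by looking at extreme covariates is known in econometrics as identification at infinity (Chamberlain, 1986; Heckman, 1990). Our results show that confidence-based retraining does this implicitly. It is the opposite of margin-based localization (Awasthi et al., 2017). Mazumdar et al. (2026) use annotators whose mistakes lie near the boundary, for a different learning problem. The proof of Theorem 1 adapts Novikoff's (1962) argument to a negative margin; see Montanari et al. (2024) for the negative perceptron. The limit in Proposition 1(c) resembles that of Owen (2007). Lemma 1 uses the drift and martingale decomposition familiar from Ben Arous et al. (2021).

## 2 A Theory of Confidence-Based Retraining

**Notations.** Let $\sigma(x)=1/(1+e^{-x})$. Write $\varphi$ for the standard Gaussian density in any dimension and $\bar\Phi$ for the one-dimensional upper tail. Given the current unit vector $\theta$, put $x^\perp=x-\langle x,\theta\rangle\theta$. Constants $C$ may change between lines and never depend on $d$.

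### 2.1 Problem Setup: Classification under Spurious Correlation

**Downstream task.** Let $z\in\mathbb R^d$ be the student's frozen representation and $y\in\{\pm1\}$ the label. In the target population, $\Pr[y=1\mid z]=\sigma(\beta^\top z)$. The Bayes rule is $\operatorname{sign}(u^\top z)$, where $u=\beta/\|\beta\|$ is the unknown *core direction*.

Group imbalance reweights the population by a function $\rho(y,z)>0$. A teacher that is Bayes-optimal for the reweighted law has logit
$$T(z)=\beta^\top z+h(z),\qquad h(z)=\log\frac{\rho(1,z)}{\rho(-1,z)}.\tag{1}$$
If there are finitely many groups and none is missing, the *shortcut* $h$ is bounded. More labeled data does not reduce it.

**Example 1.** Let $z\sim\mathcal N(0,I_d)$, and let the background be $a=\operatorname{sign}(v^\top z)$ for a unit vector $v\perp u$. The minority group is $\{y\ne a\}$. Weighting it by $2\eta$ and the majority by $2(1-\eta)$ gives minority fraction $\eta$. For $0<\eta_\ell<1/2$, the teacher is
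$$T=\beta^\top z+\Lambda a,\qquad \Lambda=\log\frac{1-\eta_\ell}{\eta_\ell}.$$
Its minority accuracy tends to zero as $\eta_\ell\to0$.

**Pseudolabels.** The student receives i.i.d. pairs $(z,\hat y)$, with $z$ drawn from the pool. A pseudolabel is *hard* if $\hat y=\operatorname{sign}T$. It is *sampled* if $\hat y=1$ with probability $\sigma(T)$, which is a hard decision with independent logistic noise. Put $X=\hat yz$.

**Retraining pipeline.** The student's logit is $s\,\theta^\top z$, with $\|\theta\|=1$ and a fixed scale $s>0$. The GCE loss is $(1-\sigma(s\theta^\top X)^q)/q$ for $q\in[0,1]$, where $q=0$ means cross-entropy. Its negative gradient is $s\,\omega(\theta^\top X)X$, with $\omega(x)=\sigma(sx)^q\sigma(-sx)$. One step on a fresh batch, at confidence threshold $t$, is
$$\Delta=\sum_{i\in\text{batch}}\mathbf 1\{|\theta^\top z_i|>t\}\,\omega(\theta^\top X_i)X_i^\perp,\qquad \theta\leftarrow\frac{\theta+\lambda\Delta}{\|\theta+\lambda\Delta\|}.\tag{2}$$
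A sample with $\theta^\top X<-t$ is a *confident disagreement*. We use two schedules.

- *Fixed threshold:* $t=\tau$, and each batch is one sample.
- *Random threshold:* $t$ is drawn uniformly from $[\tau,2\tau]$, and the batch ends with its first confident disagreement.

**Remark 1 (Relation to Enhanced-W2S).** Like Enhanced-W2S, (2) selects by the student's confidence and keeps the teacher's labels. It differs in refreshing the selection during training and in fixing the logit scale. Proposition 1(c) treats the original one-round form.

### 2.2 Retraining under Spurious Correlation

We first show what selection changes in the simplest case.

**Proposition 1 (With and without selection).** *In Example 1, take $\eta_u=1/2$, sampled pseudolabels and population losses.*

*(a) The direction $\theta_0$ of the cross-entropy minimizer tends to $v$ as $\eta_\ell\to0$. Hence the vanilla student's minority accuracy tends to zero.*

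*(b) For any $C^1$ loss $\ell$ with bounded, strictly negative derivative, no multiple of $u$ is a stationary point of $\vartheta\mapsto\mathbb E\,\ell(\vartheta^\top X)$. This includes every GCE loss.*

*(c) For fixed $\eta_\ell$, the cross-entropy minimizer on $\{|\theta_0^\top z|>\tau\}$ tends to $\beta$ as $\tau\to\infty$.*

Now consider hard pseudolabels. If $|h|\le L$ in (1), the teacher agrees with the Bayes rule outside the band $|u^\top z|\le\kappa$, where $\kappa=L/\|\beta\|$. The next theorem assumes only this. Define the wedge
$$\mathcal W_t(\theta)=\{z:\ |u^\top z|>\kappa,\ |\theta^\top z|>t,\ (u^\top z)(\theta^\top z)<0\}.$$

**Theorem 1 (Hard pseudolabels, arbitrary pool).** *Let $(z,\hat y)$ have any law with $u^\top X\ge-\kappa$ almost surely, where $\kappa>0$. Suppose $\langle\theta_0,u\rangle\ge c_0>0$. Set $\tau=4\kappa/c_0$ and choose $D\ge\tau^2$. Run $N$ fixed-threshold steps with $q=0$, $s\ge\tau^{-1}\log N$ and $\lambda=\kappa/D$, making no update when $\|z\|^2\ge D$. Let $\hat\theta$ be uniform among $\theta_0,\dots,\theta_{N-1}$. Then $\langle\hat\theta,u\rangle>0$, and for a fresh $z$,*
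$$\Pr\big[z\in\mathcal W_\tau(\hat\theta),\ \|z\|^2<D\big]\le\frac{4D}{\kappa^2N}.\tag{3}$$

*(a) If the pool has full support, then $\hat\theta\to u$ in probability as $D\to\infty$ and $D/N\to0$.*

*(b) Suppose the pool is a mixture with a component $\mathcal N(\mu,I_d)$, and $N>d$. For a suitable $D$, with probability at least $1-C\sqrt{d/N}$,*
$$\sin\angle(\hat\theta,u)\le\frac{2(\tau+\kappa+1)}{\sqrt{\log(N/d)}}.$$
*Here $C$ depends only on $\kappa$, $c_0$, $\|\mu\|$ and the weight of the component.*

The teacher may be adversarial inside the band, and the band may hold nearly all of the pool. Part (a) covers Example 1 and the Gaussian mixture model of Sagawa et al. (2020), for every $\eta_\ell>0$ and every $\eta_u$, including $\eta_u=0$.

The proof rests on the identity
$$\langle X^\perp,u\rangle=u^\top X-\langle\theta,u\rangle\,\theta^\top X.\tag{4}$$
On a confident disagreement, the right side exceeds $\langle\theta,u\rangle\tau-\kappa$. This argument fails for a noisy teacher, whose mistakes occur at every distance from the boundary. We treat that case next, and also let the teacher's slope vary across hidden contexts, as it does in LDL's model.

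**Definition 1 (Teacher with contexts and a shortcut).** Fix $L,R\ge1$. In the population, $z\sim\mathcal N(0,I_d)$. A hidden context $\xi\in[K]$ is independent of $(z,y)$, and each of its values has probability at least $e^{-L}$.

1. Pseudolabels are sampled from $T=b_\xi^\top z+h(z,\xi)$. Here $h$ is any measurable function with $|h|\le L$ that is nondecreasing along $u$. In particular, it may be any bounded function of $\xi$ and the non-core coordinates.
2. The pool is the population reweighted by any $\rho(y,z,\xi)\in[e^{-L},e^L]$ of mean one that is constant along $u$.
3. The norms $\|\beta\|$ and $\|b_k\|$ lie in $[1/R,R]$.

Put
$$m=\min_k\langle b_k,u\rangle,\qquad M=\min\{\|b\|:b\in\operatorname{conv}(b_1,\dots,b_K)\}.$$

**Assumption 1 (Initialization).** There are $\alpha_1\le\alpha_0$ with $\alpha_0+\alpha_1<\pi/2$ such that $\angle(\theta_0,u)\le\alpha_0$ and $\angle(b_k,u)\le\alpha_1$ for all $k$.

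**Theorem 2 (Noisy, context-dependent teachers).** *Under Definition 1 and Assumption 1, there is $C$ depending only on $(L,R,\alpha_0,\alpha_1)$ such that the following holds for $0<\epsilon\le1/C$. Random-threshold retraining with $q=0$, any $s\ge R+1$ and a suitable $\tau\le C/\epsilon$ reads at most $d\,e^{C/\epsilon^2}$ samples in expectation. With probability at least $1-\epsilon/d$, its last iterate satisfies*
$$\langle\theta,u\rangle\ \ge\ \frac mM-\epsilon.$$
*The threshold, step size and number of steps depend only on $(L,R,\alpha_0,\alpha_1,\epsilon,d)$.*

**Remark 2 (What does retraining remove?).** The ratio $m/M$ involves neither the shortcut nor any group proportion. These affect only the constants.

- **The shortcut is removed completely.** If every $b_k$ is a positive multiple of $u$, then $m=M$ and any positively correlated start suffices. This includes Example 1 for all $\eta_u\in(0,1/2]$, where the direction of $\mathbb EX$ is such a start (Appendix A.2).
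- **The student matches the best mixture of contexts.** If $\langle b_k,u\rangle$ is the same for all $k$, then $m/M$ is the largest cosine between $u$ and a point of $\operatorname{conv}(b_k)$. The student reaches it without seeing the contexts.
- **The implicit objective is max–min.** Suppose $h=0$ and $\rho=1$. The data then do not involve $u$, so the theorem applies to the direction of the shortest vector in $\operatorname{conv}(b_k)$, provided Assumption 1 holds for it. For that direction $m=M$. Retraining thus approaches $\arg\max_{\|\theta\|=1}\min_k\langle b_k,\theta\rangle$.

The slow rates in Theorems 1 and 2 are unavoidable.

**Theorem 3 (Lower bounds).** *Let $d\ge2$, and consider any algorithm that outputs a unit vector from $N$ pseudolabeled samples.*

*(a) In Theorem 1, take any pool and any unit $u'$ with $\Pr[\mathcal W_\kappa(u')]\le1/(4N)$. There are admissible teachers for $u$ and $u'$ whose sample laws are within total variation $1/4$. For the pool $\mathcal N(0,I_d)$, this holds whenever $\|u-u'\|\le\kappa\sqrt{2/\log(4N)}$.*

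*(b) For every $r\in(1/\sqrt2,1)$, there are two instances of Theorem 2 with $m/M=r$, the same data law and the same $\theta_0$. On one of them, $\mathbb E\langle\hat\theta,u\rangle\le r$.*

*(c) Let $\epsilon\le1/32$ and $N<\frac14e^{L^2/(32\epsilon^2)}$. On some instance of Theorem 2 with $m=M$, $R=2$ and $\alpha_0=\alpha_1=\pi/6$, the algorithm achieves $\langle\hat\theta,u\rangle\ge1-\epsilon$ with probability less than $3/4$.*

Thus, for Gaussian pools in fixed dimension, retraining attains the minimax rate $1/\sqrt{\log N}$ in both settings: for the angle in Theorem 1, and for the cosine deficit in Theorem 2.

## 3 Undoing Group Mismatch in the Model of Liu, Dong and Lei

In LDL's model, $z\sim\mathcal N(0,I_d)$ is independent of the group $g\sim\operatorname{Bernoulli}(\eta)$ and of the teacher's context
$$w=(1,\zeta)\in\mathbb R^p,\qquad \zeta\mid g\sim\mathcal N(g\mu,\sigma_\xi^2I_{p-1}).$$
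Here $p\ge2$, $\mu$ and $\sigma_\xi>0$ are fixed. The teacher is linear in $z\otimes w$, so $T=z^\top Bw$ with $B\in\mathbb R^{d\times p}$. Its errors are unbounded, and Section 2 does not apply.

We use hard pseudolabels and a student that is linear in $z$. LDL's student has additional coordinates, which multiply $z$ by context features of its own. When those features are centered and independent of $w$ (their $\Xi=0$, $\mu_S=0$), the additional weights have zero mean gradient at zero. We omit them.

Let $b^\circ$ be the shortest vector in $\{Bw:w_1=1\}$, and put $u^\circ=b^\circ/\|b^\circ\|$. Within the range of $B$, the line through $u^\circ$ is the only one along which the teacher's slope is the same in every context.

**Theorem 4 (Convergence to the invariant direction).** *Suppose the $p$ singular values of $B$ lie in $[1/R,R]$. For all $\epsilon,c_0\in(0,1)$ there is $\tau_0$ with the following property. Take any $\tau\ge\tau_0$, $q\in[0,1]$ and $s>0$, and start from $\langle\theta_0,u^\circ\rangle\ge c_0$. With a suitable step size, fixed-threshold retraining on at most $Cd$ samples returns $\theta$ with*
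$$\langle\theta,u^\circ\rangle\ge1-\epsilon$$
*with probability at least $1-\epsilon/d$. Neither $\tau_0$ nor $C$ depends on $d$, on $\eta_u\in[0,1]$, or on $B$ except through $R$. The population vanilla student is a valid start for some $c_0$ independent of $d$ and $\eta_u$.*

Now let the teacher be trained as in LDL. Measure error by the probability of disagreeing with $\operatorname{sign}(\beta^\top z)$.

**Corollary 1 (W2S for every pair of group fractions).** *Let $B$ be the least-squares fit to $n$ samples with minority fraction $\eta_\ell$ and responses $\beta^\top z+\mathcal N(0,\sigma_y^2)$. Fix $\|\beta\|,\sigma_y>0$, and let $d,n\to\infty$ with $d/n\to\gamma\in(0,1/p)$. With probability tending to one, Theorem 4 applies for some constant $R$. On either group, the error of $u^\circ$ converges in probability to*
$$\mathcal E^\circ=\frac1\pi\arctan\left(\frac{\sigma_y}{\|\beta\|}\sqrt{\frac{\gamma}{1-p\gamma}}\right).$$
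*With probability tending to one, the teacher's error on each group exceeds $\mathcal E^\circ$ by a positive constant. For every $\eta_u$, the population vanilla student has error at least $\mathcal E^\circ-o_{\mathbb P}(1)$.*

**Remark 3 (Why does selection help?).** LDL suggest that selection helps partly by discarding minority samples, which lowers $\eta_u$. Here selection depends only on $z$, so the selected set has minority fraction exactly $\eta_u$. The mismatch is nevertheless undone, in either direction. What selection changes is how much each context contributes to the gradient.

The factor $1/(1-p\gamma)$ is the usual variance inflation of least squares. It is absent from LDL's risk formulas, so Appendix B.2 derives what we need directly.

## 4 Conclusions, Discussions, and Future Directions

Retraining on confident samples removes bounded shortcuts and makes the student's limit independent of the group proportions. Its sample cost is linear in the dimension. Under Gaussian tails the cost is exponential in the inverse accuracy, and Theorem 3 shows that this is necessary in the settings of Theorems 1 and 2.

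Our results concern binary labels and linear heads. A bias that is linear in the student's features and identical in all contexts cannot be removed, by the construction in Theorem 3(b). We have not treated LDL's partially entangled students, and we do not claim that the threshold in Theorem 4 is optimal. Another open question is which structural assumptions on the shortcut allow polynomial rates.

## References

- Awasthi, Balcan, Long (2017). The power of localization for efficiently learning linear separators with noise. *JACM*.
- Ben Arous, Gheissari, Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.
- Burns et al. (2024). Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. *ICML*.
- Chamberlain (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics*.
- Charikar, Pabbaraju, Shiragur (2024). Quantifying the gain in weak-to-strong generalization. *NeurIPS*.
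- Chen, Wei, Kumar, Ma (2020). Self-training avoids using spurious features under domain shift. *NeurIPS*.
- Dong, Li, Li, Lee, Lei (2025). Discrepancies are virtue: Weak-to-strong generalization through lens of intrinsic dimension. *ICML*.
- Frei, Zou, Chen, Gu (2022). Self-training converts weak learners to strong learners in mixture models. *AISTATS*.
- He, Huang (2026). Label-free consistency correction for weak-to-strong generalization. arXiv:2612.14482.
- Heckman (1990). Varieties of selection bias. *American Economic Review*.
- Jones, Sagawa, Koh, Kumar, Liang (2021). Selective classification can magnify disparities across groups. *ICLR*.
- Lang, Sontag, Vijayaraghavan (2024). Theoretical analysis of weak-to-strong generalization. *NeurIPS*.
- Li, Cai (2026). Accuracy is not value: Choosing weak supervisors by what the student inherits. arXiv:2611.08959.
- Liu, Dong, Lei (2026). Does weak-to-strong generalization happen under spurious correlations? *ICLR*. arXiv:2509.24005.
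- Liu et al. (2021). Just train twice: Improving group robustness without training group information. *ICML*.
- Mazumdar, Mukherjee, Vardhan (2026). Rare-tail statistics for learning biased Gaussian halfspaces with label noise. arXiv:2611.24181.
- Montanari, Zhong, Zhou (2024). Tractability from overparametrization: The example of the negative perceptron. *Probab. Theory Relat. Fields*.
- Novikoff (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- Owen (2007). Infinitely imbalanced logistic regression. *JMLR*.
- Rudelson, Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*
- Sagawa, Raghunathan, Koh, Liang (2020). An investigation of why overparameterization exacerbates spurious correlations. *ICML*.
- Wu, Chen, Misiakiewicz, Mondelli (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
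- Yamamoto, Wainwright (2026). Residual-as-teacher: Mitigating bias propagation in student–teacher estimation. arXiv:2603.25466.

## Appendix A: Proofs for Section 2

### A.1 A Drift Lemma

Write $c_j=\langle\theta_j,u\rangle$. Since $\Delta_j\perp\theta_j$, we have $c_{j+1}\sqrt{1+\lambda^2\|\Delta_j\|^2}=c_j+\lambda\langle\Delta_j,u\rangle$. Together with $c_{j+1}\le1$, this gives
$$c_{j+1}\ge c_j+D_j,\qquad D_j:=\lambda\langle\Delta_j,u\rangle-\tfrac12\lambda^2\|\Delta_j\|^2.\tag{5}$$

**Lemma 1.** *Let $\delta,\epsilon\in(0,1]$ and $V\ge1$. Suppose that, conditionally on the past,*
$$\mathbb E\langle\Delta_j,u\rangle^2\le V,\qquad \mathbb E\|\Delta_j\|^4\le V^2d^2,$$
*and that $\mathbb E\langle\Delta_j,u\rangle\ge\delta$ whenever $c_j\in[\underline c,\bar c]$. Suppose also that $\min(\langle\theta_0,u\rangle,\bar c)\ge\underline c+\epsilon$. Take $\lambda=\delta\epsilon^3/(400Vd)$ and $J=\lceil6/(\lambda\delta)\rceil$. Then $\Pr[c_J\ge\bar c-\epsilon]\ge1-\epsilon/d$.*

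*Proof.* The conditional mean of $D_j$ is at least $\lambda\delta/2$ when $c_j\in[\underline c,\bar c]$. It is always at least $-\lambda\sqrt V-\lambda^2Vd/2\ge-\epsilon/4$. The conditional second moment is at most $2\lambda^2V+\lambda^4V^2d^2/2\le3\lambda^2V$.

By the $L^2$ maximal inequality, the martingale part of $\sum D_j$ stays in $[-\epsilon/4,\epsilon/4]$ up to time $J$, except with probability $48J\lambda^2V/\epsilon^2\le\epsilon/d$. On this event, if $i<j\le J$ and $c_{i+1},\dots,c_{j-1}\in[\underline c,\bar c]$, then
$$c_j\ge c_i-\tfrac34\epsilon+(j-i-1)\lambda\delta/2.$$
Given $j$, let $i$ be the last earlier time with $c_i>\bar c$, or $i=0$ if there is none. Induction on $j$ shows that $c_j\ge\underline c$ throughout, so the inequality always applies to this $i$.

Take $j=J$. If $c_i>\bar c$, we are done. Otherwise $i=0$ and $c_J\ge-\frac74+3-\lambda\delta/2>1$, which is impossible. ∎

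### A.2 Proof of Proposition 1

Put $F(x)=\tanh(x/2)$, so that $\mathbb E[\hat y\mid z]=F(T)$.

**(a)** The minimizer $\vartheta$ satisfies $\mathbb E[F(\vartheta^\top z)z]=\mathbb EX$. By Gaussian integration by parts, the left side is a positive multiple of $\vartheta$, and
$$\mathbb EX=\|\beta\|\,\mathbb EF'(\beta^\top z+\Lambda)\;u+\sqrt{2/\pi}\;\mathbb EF(\beta^\top z+\Lambda)\;v.$$
Both coefficients are positive. As $\Lambda\to\infty$ they tend to $0$ and $\sqrt{2/\pi}$.

For the claim in Remark 2, a pool with $\eta_u\le1/2$ has density $\varphi(z)\big(1+(1-2\eta_u)aF(\beta^\top z)\big)$. This adds $(1-2\eta_u)\,\mathbb E[(u^\top z)F(\beta^\top z)F(\beta^\top z+\Lambda)]$ to $\langle\mathbb EX,u\rangle$. Pairing $z$ with $-z$ shows that the added term is nonnegative.

**(b)** Let $x=u^\top z$. At $\vartheta=ru$, the derivative of the loss along $v$ is
$$\mathbb E\Big[\tfrac12\big(\ell'(rx)+\ell'(-rx)\big)\,\mathbb E[\hat y\,v^\top z\mid x]\Big].$$
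The inner expectation equals $(2\pi)^{-1/2}\big(F(\|\beta\|x+\Lambda)-F(\|\beta\|x-\Lambda)\big)>0$. Hence the derivative is negative.

**(c)** Since $T$ is odd, we may restrict to $t:=\theta_0^\top z>\tau$. Write $\vartheta=\beta+(k/\tau)\theta_0+e$ with $k\in\mathbb R$ and $e\perp\theta_0$. Put
$$U=\vartheta^\top z-T=kt/\tau+e^\top z-\Lambda a.$$
By Taylor's formula, the cross-entropy at $z$ exceeds its pointwise minimum by $U^2\int_0^1(1-r)\sigma'(T+rU)\,dr$.

Let $Q_\tau$ have density proportional to $\varphi(z)e^{-\beta^\top z}\mathbf 1\{t>\tau\}$. Retraining minimizes the convex function
$$\Psi_\tau(k,e)=\mathbb E_{Q_\tau}\Big[U^2\int_0^1(1-r)\,e^{\beta^\top z}\sigma'(T+rU)\,dr\Big].$$
Under $Q_\tau$, $t/\tau\to1$ in probability. Also, $z^\perp$ is independent of $t$ and has the fixed law $\mathcal N(-\beta^\perp,I)$ on $\theta_0^\perp$. Both coefficients in (a) are positive, so $\beta^\top z\to\infty$ and $a\to1$ in probability.

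The integrand is at most $U^2e^{\Lambda+|U|}$, which is bounded in $L^2(Q_\tau)$ for $\tau\ge1$. Therefore
$$\Psi_\tau(k,e)\to e^{-\Lambda}\,\mathbb E\big[e^{-U_\infty}-1+U_\infty\big],\qquad U_\infty=k-\Lambda+e^\top z^\perp.$$
The limit has the unique minimizer $(\Lambda,0)$. Pointwise convergence of finite convex functions is locally uniform, so the minimizers of $\Psi_\tau$ converge to it. Hence $\vartheta\to\beta$. ∎

### A.3 Proof of Theorem 1

On a confident agreement, $\omega\le e^{-s\tau}\le1/N$. Such a step moves $\theta$ by at most $\lambda\sqrt D/N\le c_0/(4N)$. All these steps together lower $c_j$ by at most $c_0/4$.

On a confident disagreement, $\omega\in[1/2,1]$. If $c_j\ge c_0/2$, then (4) gives $\langle X^\perp,u\rangle\ge c_j\tau-\kappa\ge\kappa$. By (5),
$$c_{j+1}-c_j\ge\frac{\kappa^2}D\Big(\omega-\frac{\omega^2}2\Big)\ge\frac{\kappa^2}{4D}.$$
By induction, $c_j\ge3c_0/4$ at all times, and at most $4D/\kappa^2$ updates are confident disagreements. Every $z\in\mathcal W_\tau(\theta_j)$ with $\|z\|^2<D$ triggers such an update. Taking expectations and dividing by $N$ proves (3).

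**(a)** If $0<\angle(\theta,u)\le\pi/2$, some open ball lies in $\mathcal W_\tau(\theta')$ for all $\theta'$ near $\theta$. Fix $\alpha>0$. By compactness and full support, for all large $D$ the truncated wedge has mass bounded away from zero, uniformly over $\alpha\le\angle(\theta,u)\le\pi/2$. Now (3) gives $\Pr[\angle(\hat\theta,u)\ge\alpha]\to0$.

**(b)** Put $x=\frac12\sqrt{\log(N/d)}$ and
$$D=\tau^2+(\kappa+1)^2+(x+1)^2+2(d+\|\mu\|^2).$$
Write $\theta=u\cos\alpha+e\sin\alpha$, with $e$ a unit vector orthogonal to $u$ and $\alpha\le\pi/2$. Suppose $x\sin\alpha\ge\tau+\kappa+1$. The truncated wedge then contains the event that

- $-\kappa-1<u^\top z<-\kappa$,
- $x<e^\top z<x+1$, and
- the remaining coordinates have squared norm at most $2(d+\|\mu\|^2)$.

Under the Gaussian component these three conditions are independent, and the last has probability at least $1/2$. The event therefore has mass at least $C^{-1}\exp(-x^2)=C^{-1}(d/N)^{1/4}$. By (3), $\hat\theta$ has such an angle with probability at most $C(D/N)(N/d)^{1/4}\le C\sqrt{d/N}$. ∎

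### A.4 Proof of Theorem 2

Fix a unit vector $\theta$, and put
$$c=\langle\theta,u\rangle,\qquad a=\min_k\langle b_k,\theta\rangle,\qquad A_t=\{\theta^\top X<-t\},\qquad S(t)=\Pr[A_t].$$
Note that $a\le M\le R$. Let $\alpha'=(\alpha_0+\pi/2-\alpha_1)/2$ and $\underline c=\cos\alpha'>0$. If $c\ge\underline c$, then $a\ge1/C$ and $\langle\beta,\theta\rangle\ge1/C$, because $\alpha'+\alpha_1<\pi/2$. We take $t\ge1$ throughout.

**The law of $X$.** Let $W(z,k)=\sum_y\sigma(y\beta^\top z)\rho(y,z,k)$. Then $W\in[e^{-L},e^L]$. Since $\rho$ is constant along $u$,
$$|\partial_u\log W|\le Ce^{-|\beta^\top z|}.$$
On the event $\{\xi=k,\ \hat y=\iota\}$, the vector $X$ has density
$$f_{k,\iota}(x)=\Pr[\xi=k]\,\varphi(x)\,W(\iota x,k)\,\sigma(\tilde T(x)),\qquad \tilde T(x)=b_k^\top x+\iota h(\iota x,k).$$
For both signs $\iota$ and all $r\ge0$, we have $\tilde T(x+ru)\ge\tilde T(x)+mr$.

**Tail estimates.** Choose $k$ attaining $a$. Under $\varphi$ conditioned on $\theta^\top x<-t$, the mean of $|b_k^\top x|$ is at most $|a|(t+1)+R$. The bound $\sigma(x)\ge e^{-|x|}/2$ and Jensen's inequality give, for every $\theta$,
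$$S(t)\ge C^{-1}\bar\Phi(t)e^{-|a|t}.\tag{6}$$

From now until the conclusion, assume $c\ge\underline c$. If $\|v\|\le2R$ and $\langle v,\theta\rangle\ge0$, then
$$\int_{\theta^\top x<-t}\varphi(x)e^{v^\top x}\,dx\le C\bar\Phi(t)e^{-t\langle v,\theta\rangle}.$$
Use $\sigma(\tilde T)\le e^{L+b_k^\top x}$, and apply this estimate with $v=b_k$, $2b_k$ and $b_k+\beta$. Together with (6), this yields
$$S(t)\le C\bar\Phi(t)e^{-at},\qquad \mathbb E\big[\sigma(\tilde T)+e^{\beta^\top X}\mid A_t\big]\le Ce^{-t/C}.\tag{7}$$

**Shifting along the core direction.** The function $S$ is positive and absolutely continuous. Let $H=-S'/S$. For $r\in(0,1]$,
$$f_{k,\iota}(x+ru)\ge f_{k,\iota}(x)\cdot\frac{\varphi(x+ru)}{\varphi(x)}\cdot\frac{W(\iota(x+ru),k)}{W(\iota x,k)}\cdot\frac{\sigma(\tilde T(x)+mr)}{\sigma(\tilde T(x))}.$$
Sum over $(k,\iota)$ and integrate over $\theta^\top x<-t$. The left side becomes $S(t-cr)$, and both sides equal $S(t)$ at $r=0$.

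The logarithmic $r$-derivative of the product of ratios is at most $C+|u^\top x|$ in absolute value. We may therefore differentiate under the integral at $r=0^+$. For almost every $t$,
$$cH(t)\ge\mathbb E\big[-u^\top X-Ce^{-|\beta^\top X|}+m(1-\sigma(\tilde T))\mid A_t\big].$$
Combine this with (4) and (7), using $-\theta^\top X>t$ on $A_t$:
$$\mathbb E[\langle X^\perp,u\rangle\mid A_t]\ge m-c\,(H(t)-t)-Ce^{-t/C}.\tag{8}$$

**Averaging over thresholds.** We have no pointwise control of $H$, because $h$ and $\rho$ can be irregular. Its integral, however, depends only on two values of $S$. By (6), (7) and $\bar\Phi(\tau)/\bar\Phi(2\tau)\le Ce^{3\tau^2/2}$,
$$\frac1\tau\int_\tau^{2\tau}(H(t)-t)\,dt=\frac1\tau\log\frac{S(\tau)}{S(2\tau)}-\frac{3\tau}2\le a+\frac C\tau\le M+\frac C\tau.\tag{9}$$

**The mean update.** Given $t$, the batch length is a geometric stopping time with mean $1/S(t)$. By Wald's identity,
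$$\mathbb E[\Delta\mid t]=S(t)^{-1}\,\mathbb E\big[\mathbf 1\{|\theta^\top X|>t\}\,\sigma(-s\theta^\top X)\,X^\perp\big].$$
On a selected sample, $\sigma(-s\theta^\top X)$ differs from $\mathbf 1_{A_t}$ by at most $e^{-st}$. The pool density is at most $e^L\varphi$. Replacing the weight by $\mathbf 1_{A_t}$ therefore changes $\langle\mathbb E[\Delta\mid t],u\rangle$ by at most
$$Ce^{-st}\,\bar\Phi(t)/S(t)\le Ce^{-t},$$
by (6) and $s\ge R+1$. Now (8) and (9) give
$$\mathbb E\langle\Delta,u\rangle\ge m-cM-C/\tau\qquad\text{whenever }c\ge\underline c.\tag{10}$$

**Conclusion.** Put $\bar c=m/M-\epsilon/2$. Since $M\ge m\ge1/C$, a choice of $\tau$ of order $1/\epsilon$ makes (10) at least $\delta=\epsilon/C$ on $[\underline c,\bar c]$. If $k$ attains $m$, then $m\ge\|b_k\|\cos\alpha_1\ge M\cos\alpha_0$. Since $\cos\alpha_0>\underline c$, the initial condition of Lemma 1 holds for small $\epsilon$.

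By (6), $S(t)\ge S_0:=e^{-C\tau^2}$ for every $\theta$ and every $t\in[\tau,2\tau]$. Let $\nu$ be the batch length, and let $Y_i\ge0$ be a fixed function of the $i$-th sample. The event $\{\nu\ge i\}$ is independent of $Y_i$, so Minkowski's inequality gives
$$\Big\|\sum_{i\le\nu}Y_i\Big\|_{L^4}\le\|Y_1\|_{L^4}\sum_{i\ge1}(1-S_0)^{(i-1)/4}\le\frac{4\|Y_1\|_{L^4}}{S_0}.$$
Taking $Y_i=\|z_i\|$ and $Y_i=|\langle z_i,u^\perp\rangle|$ verifies the moment conditions with $V=C/S_0^2$. Lemma 1 with $\epsilon/2$ proves the accuracy claim. The expected number of samples is at most $J/S_0\le d\,e^{C/\epsilon^2}$. ∎

### A.5 Proof of Theorem 3

**(a)** Outside $\mathcal W_\kappa(u')$, let both teachers output $\operatorname{sign}(u^\top z)$ if $|u^\top z|>\kappa$, and $\operatorname{sign}(u'^\top z)$ otherwise. Inside the wedge, let each follow its own Bayes rule. Both teachers are admissible, and their samples coincide except with probability at most $1/4$.

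The wedge lies in $\{|(u-u')^\top z|>2\kappa\}$. Its Gaussian mass is thus at most $\exp(-2\kappa^2/\|u-u'\|^2)$.

**(b)** Take $K=1$, $b_1=\theta_0=e_1$, $h=0$, $\rho=1$, and $\beta=u_\pm=re_1\pm\sqrt{1-r^2}\,e_2$. The two data laws agree, and every unit $\theta$ has $\langle\theta,u_+\rangle+\langle\theta,u_-\rangle\le2r$.

**(c)** Choose unit vectors with $\langle u_1,u_2\rangle=1-4\epsilon$, and let $\theta_0$ be their bisector. Use two equally likely contexts and $\rho=1$. In instance $i\in\{1,2\}$, the truth is $\beta=u_i$. The teacher's logit is $u_j^\top z$ in context $j\ne i$, and
$$(1-4\epsilon)\,u_i^\top z+\operatorname{clip}_{[-L,L]}(4\epsilon\,u_i^\top z)$$
in context $i$. The slopes are $u_j$ and $(1-4\epsilon)u_i$, so $m=M=1-4\epsilon$. The remaining conditions are immediate.

The two teachers coincide unless $|u_i^\top z|>L/(4\epsilon)$ for some $i$. The sample laws are therefore within total variation $2Ne^{-L^2/(32\epsilon^2)}<1/2$.

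Finally, $\|u_1+u_2\|=2\sqrt{1-2\epsilon}<2(1-\epsilon)$, so no output succeeds on both instances. The two success probabilities sum to less than $3/2$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 4

Write $b=Bw=b^\circ+v$ and $m=\|b^\circ\|\in[1/R,R]$. The vector $v$ lies in the span $\mathcal V$ of the last $p-1$ columns of $B$, which is orthogonal to $b^\circ$. Its density $f$ on $\mathcal V$ is a mixture of two Gaussians with bounded means and a well-conditioned common covariance. Uniformly in $\eta_u$,
$$f(v)\le e^{C\|v\|}f(-v),\qquad C^{-1}e^{-C\|v\|^2}\le f(v)\le Ce^{-\|v\|^2/C}.\tag{11}$$

As in A.2, the vanilla student is a positive multiple of $\mathbb EX=\sqrt{2/\pi}\;\mathbb E[b/\|b\|]$. Its cosine with $u^\circ$ is at least $\mathbb E[m/\|b\|]\ge1/C$, which proves the last claim.

Assume without loss of generality that $\epsilon\le c_0/2$. Fix $\theta$ with $c=\langle\theta,u^\circ\rangle\in[c_0/2,\,1-\epsilon/2]$, and put
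$$x=\langle v,\theta\rangle,\qquad a=\langle b,\theta\rangle=mc+x,\qquad r=\|b^\perp\|,\qquad x_0=m\epsilon/4.$$

**Reduction to one confidence level.** A one-dimensional Gaussian integral gives
$$\mathbb E[\hat yz^\perp\mid\theta^\top z=t,\ v]=k_t(v)\,b^\perp,\qquad k_t(v)=\frac2r\,\varphi\Big(\frac{ta}r\Big),$$
with $k_t=0$ when $r=0$. Moreover, $\langle b^\perp,u^\circ\rangle=m(1-c^2)-cx\ge2x_0-cx$.

Let $\bar\omega(t)=(\omega(t)+\omega(-t))/2>0$. The difference $\hat y\,\omega(\hat yt)-\hat y\,\bar\omega(t)$ depends only on $t$, and $z^\perp$ is centered given $t$. Hence
$$\mathbb E\langle\Delta,u^\circ\rangle\ge2\int_\tau^\infty\varphi(t)\,\bar\omega(t)\,G(t)\,dt,\qquad G(t)=2x_0\,\mathbb Ek_t-c\,\mathbb E[k_tx].\tag{12}$$
We show that $G(t)\ge e^{-Ct}$ for all large $t$, uniformly in $\theta$.

**Reflection.** For fixed $\|b\|$, we have $r^2=\|b\|^2-a^2$, so $k_t$ is a function of $a^2$. For $t\ge1$,
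$$\frac{\partial\log k_t}{\partial(a^2)}=\frac1{2r^2}-\frac{t^2\|b\|^2}{2r^4}\le-\frac{t^2-1}{2\|b\|^2}.$$
In particular, $k_t\le2\varphi(0)/\|b\|$, so $k_t|x|\le1$.

The map $v\mapsto-v$ preserves $\|b\|$ and lowers $a^2$ by $4mcx$. Suppose $x>x_0$ and $\|v\|\le t^{3/5}$. For large $t$, (11) gives
$$k_t(v)f(v)\le k_t(-v)f(-v)\exp\Big(Ct^{3/5}-\frac{2(t^2-1)mcx_0}{m^2+t^{6/5}}\Big)\le k_t(-v)f(-v).$$
The region $\{|x|>x_0,\ \|v\|\le t^{3/5}\}$ therefore contributes a nonpositive amount to $\mathbb E[k_tx]$. Thus
$$\mathbb E[k_tx]\le x_0\,\mathbb Ek_t+\Pr[\|v\|>t^{3/5}],$$
and so
$$G(t)\ge x_0\,\mathbb Ek_t-Ce^{-t^{6/5}/C}.\tag{13}$$

**A lower bound on $\mathbb Ek_t$.** Write the projection of $\theta$ onto $\mathcal V$ as $\chi e$, with $\chi\in[0,1]$ and $e\in\mathcal V$ a unit vector. Consider the ball in $\mathcal V$ of radius $t^{-1/2}$ centered at $-\min(\sqrt t,\,mc/\chi)\,e$, reading $mc/0=\infty$.

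- If $mc/\chi\le\sqrt t$, then on this ball $|a|\le t^{-1/2}$ and $\|b\|\ge m$.
- Otherwise, $|a|\le m+1$ and $\|b\|\ge\sqrt t-1$.

In both cases $|a|/\|b\|\le C/\sqrt t$ and $\|b\|\le C\sqrt t$. For large $t$, this gives $t|a|/r\le C\sqrt t$ and hence $k_t\ge e^{-Ct}$ on the ball. By (11), the ball has probability at least $e^{-Ct}$. Therefore $\mathbb Ek_t\ge e^{-Ct}$.

**Conclusion.** By (13), $G(t)\ge e^{-Ct}$ for all $t\ge\tau_0$. For $\tau\ge\tau_0$, the drift in (12) is then at least some $\delta\in(0,1]$ independent of $d$, $\eta_u$ and $\theta$. Since $\omega\le1$, the moment conditions of Lemma 1 hold with $V=2$. Apply that lemma to $u^\circ$, with the interval $[c_0/2,\,1-\epsilon/2]$ and accuracy $\epsilon/2$. ∎

### B.2 Proof of Corollary 1

Let $\Phi$ be the $n\times pd$ design matrix with rows $z_i\otimes w_i$. It has full column rank almost surely. Put $H=(\Phi^\top\Phi)^{-1}$, with $p\times p$ blocks $H_{jj'}$. Let $P$ be the orthogonal projection onto the complement of the column space of $\Phi$, and define
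$$A=\sum_iP_{ii}\,w_iw_i^\top,\qquad\Gamma=\sigma_y^2\,d\,A^{-1}.$$
Since the first entry of each $w_i$ is $1$, we have $A_{11}=\operatorname{tr}P=n-pd$. The estimates below hold with probability tending to one.

**Conditioning of $A$.** For every unit $e\in\mathbb R^p$, $\Pr[e^\top w=0]=0$. Compactness and the uniform law of large numbers for slabs give $\delta>0$ such that, for every unit $e$, at most $(1-p\gamma)n/2$ indices have $|e^\top w_i|\le\delta$. The numbers $P_{ii}\in[0,1]$ sum to $n-pd$, so $A\succeq nI/C$. Also $A\preceq\sum_iw_iw_i^\top\preceq CnI$, and $\max_i\|w_i\|^2\le C\log n$.

**The blocks of $H$.** Fix $j\ne j'$. Let $P'$ project onto the complement of the span of all columns except the $2p$ columns belonging to $j$ and $j'$. Let $Z_j\in\mathbb R^n$ list the $j$-th coordinates of the $z_i$, and let $D_l=\operatorname{diag}(w_{il})$.

By the Schur complement formula, the corresponding $2p\times2p$ principal block of $H$ is the inverse of the matrix with entries
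$$Z_k^\top D_lP'D_{l'}Z_{k'},\qquad k,k'\in\{j,j'\},\quad l,l'\in[p].$$
Given the $w_i$ and $P'$, the vectors $Z_j,Z_{j'}$ are independent standard Gaussians. The conditional mean of this matrix is therefore $I_2\otimes\sum_iP'_{ii}w_iw_i^\top$. This equals $I_2\otimes A+O(\log n)$, because $P'-P$ is a projection of rank $2p$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that for a standard Gaussian vector $Z$ and a fixed matrix $Q$,
$$\Pr\big[|Z^\top QZ-\operatorname{tr}Q|>x\big]\le2\exp\Big(-C^{-1}\min\big(x^2/\|Q\|_F^2,\ x/\|Q\|\big)\Big).$$
Apply it to $Z=(Z_j,Z_{j'})$ with $x=n^{0.6}$, $\|Q\|\le C\log n$ and $\|Q\|_F\le C\sqrt n\log n$. A union bound gives, uniformly over $j\ne j'$,
$$H_{jj}=A^{-1}+O(n^{-1.4}),\qquad H_{jj'}=O(n^{-1.4}).$$
Hence $\sigma_y^2\sum_jH_{jj}=\Gamma+o(1)$ and $\|H\|_F\to0$.

**The teacher.** Given $\Phi$, the error $E=B-\beta e_1^\top$ is centered Gaussian with covariance $\sigma_y^2H$. Thus $E^\top E$ has mean $\sigma_y^2\sum_jH_{jj}$, and its entries have variance $O(\|H\|_F^2)$. The entries of $E^\top\beta$ have variance $O(\|H\|)$. It follows that
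$$B^\top B=\|\beta\|^2e_1e_1^\top+\Gamma+o_{\mathbb P}(1),\qquad B^\top\beta=\|\beta\|^2e_1+o_{\mathbb P}(1).$$
So the singular values of $B$ are bounded above and below. Uniformly over $w$ with $w_1=1$, the classifier $\operatorname{sign}(z^\top Bw)$ has error
$$\frac{\angle(Bw,\beta)}\pi=\frac1\pi\arctan\frac{\sqrt{w^\top\Gamma w}}{\|\beta\|}+o_{\mathbb P}(1).$$

**Comparison.** Let $w^\circ$ minimize $w^\top\Gamma w$ subject to $w_1=1$. The minimum value is
$$\frac1{(\Gamma^{-1})_{11}}=\frac{\sigma_y^2d}{n-pd}\to\frac{\sigma_y^2\gamma}{1-p\gamma}.$$
The minimizer of $\|Bw\|$ attains this value up to $o_{\mathbb P}(1)$, so the error of $u^\circ$ tends to $\mathcal E^\circ$. This error is the same on both groups because $z$ is independent of $g$.

Every vanilla student is a positive multiple of $\mathbb E[Bw/\|Bw\|]$, and hence of $B\bar w$ for some $\bar w$ with $\bar w_1=1$. Its error is therefore at least $\mathcal E^\circ-o_{\mathbb P}(1)$.

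Finally, for $w_1=1$,
$$w^\top\Gamma w-(w^\circ)^\top\Gamma w^\circ=(w-w^\circ)^\top\Gamma(w-w^\circ)\ge\|w-w^\circ\|^2/C.$$
Within either group, $\zeta$ has a bounded density, so $\|w-w^\circ\|\ge1/C$ with probability at least $1/2$. The teacher's error on each group thus exceeds $\mathcal E^\circ$ by a positive constant. ∎
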